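# Between $C^0$ and $L^\infty$, forward completeness implies bounded reachable sets for all discrete-delay systems exactly when the state space approximates every germ

Claude

*Autonomous unpublished manuscript*

**Abstract.** For systems with finitely many constant delays, Brivadis, Chaillet, Mironchenko and Wirth proved that forward completeness implies bounded reachability sets on $L^\infty\times\mathbb R^n$. We determine how far this state space can be reduced, among Banach spaces that are invariant under the shift and under smooth cutoffs. If the space contains the continuous functions, the implication holds for all systems if and only if its elements approximate every bounded measurable function, at any prescribed rate, on the left of each interior point. An explicit family of polynomial systems already forces such a space to have $L^\infty$ as a quotient, and its germs to contain a copy of $\ell^1(\mathfrak c)$. The latter bound is attained, and there is no smallest such space. We also classify the state spaces lying between the Lipschitz and the continuous functions. For discrete delays, the implication holds with inputs on Hölder spaces and on $W^{1,q}$, $1\le q\le\infty$, and it fails on little Hölder spaces.

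## I. Introduction

Forward completeness (FC) of a control system means that no solution escapes in finite time. The bounded reachability sets property (BRS) asks in addition that
$$\sup\{|x(t;x_0,u)| : \|x_0\|\le r,\ \|u\|\le r,\ t\in[0,r]\}<+\infty\qquad\text{for all } r>0.$$
Bounds of this type enter converse Lyapunov theorems [9], characterizations of input-to-state stability [11], and the passage from global asymptotic stability (GAS) to its uniform version (UGAS) [8].

The two properties coincide for locally Lipschitz ordinary differential equations [9, Proposition 5.1]. For time-delay systems, the answer depends on the state space. On continuous functions, Mancilla-Aguilar and Haimovich [10] constructed a system with one delay that is GAS but not BRS; see also [4]. On Hölder spaces, FC implies BRS in the absence of inputs. The same holds on $W^{1,q}$, $q>1$, if FC is assumed for Hölder initial states [8]. For finitely many constant delays, Brivadis, Chaillet, Mironchenko and Wirth [3] obtained the implication, with inputs, on $L^\infty\times\mathbb R^n$. A recent account of these results is given in [2].

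This leaves a wide range of spaces between $C^0$ and $L^\infty$. The proof of FC in [10] uses only the existence of left limits, so allowing jumps does not restore the implication. One could still hope that a moderate supply of oscillating initial states would do so.

In this paper, *we characterize the state spaces between $C^0$ and $L^\infty$ on which FC implies BRS for all systems with finitely many constant delays, and we give a sharp lower bound on their size.* No modulus of continuity in the mean may be imposed on the initial states, however weak it is. On the other hand, uniform limits of bounded functions with finitely many discontinuities are enough.

The method also classifies the state spaces contained in $C^0$. For discrete delays, this answers the question in [3] about Hölder and Sobolev spaces with inputs, and it covers the space $W^{1,1}$ left open in [8].

State spaces are defined in Section II, and the characterization is proved in Section III. Section IV contains the lower bound and its sharpness. Section V deals with the uniformity of GAS.

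*Notation.* We fix $h>0$. As in [3], but for scalar functions, we set
$$\mathcal X^0=C^0([-h,0],\mathbb R),\qquad \mathcal X^\infty=L^\infty((-h,0),\mathbb R)\times\mathbb R.$$
The second component of $w\in\mathcal X^\infty$ is written $w(0)$, and $\|w\|_\infty=\max(\|w\|_{L^\infty},|w(0)|)$. The space $\mathrm{Lip}=W^{1,\infty}$ has the norm $\|w\|_\infty+\|\dot w\|_{L^\infty}$. The shift is $(S_tw)(s)=w(\min(s+t,0))$; it is the flow of $\dot x=0$. Smooth means $C^\infty$. The comparison classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. We write $\mathfrak c$ for the cardinality of $\mathbb R$, and $\ell^1(\mathfrak c)$ for the space of summable families indexed by a set of that cardinality.

## II. Time-delay systems in subspaces of $L^\infty\times\mathbb R^n$

Consider
$$\dot x(t)=f\big(x(t),(x(t-\theta_k))_{k=1,\dots,p},u(t)\big),\tag{TDS}$$
with $x(t)\in\mathbb R^n$, $u\in L^\infty_{\rm loc}(\mathbb R_+,\mathbb R^m)$ and $0<\theta_1<\dots<\theta_p\le h$. The map $f$ is continuous. On each bounded set, it is Lipschitz in its first two arguments, uniformly in the third.

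Every initial state with components in $\mathcal X^\infty$ generates a unique maximal solution [3, Theorem II.3]. A maximal solution with a finite life span is unbounded. We write $x_t(s)=x(t+s)$ for $s\in[-h,0]$.

**Definition II.1.** A *state space* is a Banach space $\mathcal X$ such that:

- (S1) $\mathrm{Lip}\subset\mathcal X\subset\mathcal X^\infty$, with continuous inclusions;
- (S2) the shifts $S_t$, $t\in[0,h]$, are uniformly bounded operators on $\mathcal X$;
- (S3) $\phi w\in\mathcal X$ whenever $w\in\mathcal X$ and $\phi$ is smooth.

We call $\mathcal X$ *large* if it contains $\mathcal X^0$, and *small* if its unit ball is relatively compact in $L^1(-h,0)$.

For a large space, the inclusion $\mathcal X^0\subset\mathcal X$ is continuous by the closed graph theorem. For a vector-valued $x_0$, we write $x_0\in\mathcal X$ if all its components are in $\mathcal X$, and $\|x_0\|_{\mathcal X}$ is the largest of their norms.

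**Definition II.2.** System (TDS) is:

- *FC on $\mathcal X$* if its solutions exist on $\mathbb R_+$ for all $x_0\in\mathcal X$ and all inputs;
- *BRS on $\mathcal X$* if it is FC on $\mathcal X$ and, for each $r>0$, $|x(t)|$ is bounded over $t\in[0,r]$, $\|x_0\|_{\mathcal X}\le r$ and $\|u\|_{L^\infty}\le r$.

A system without input, with $f(0,0)=0$, that is FC on $\mathcal X$ is:

- *GAS on $\mathcal X$* if $\|x_t\|_{\mathcal X}\to0$ for each $x_0\in\mathcal X$, and $\sup_{t\ge0}\|x_t\|_{\mathcal X}\to0$ as $\|x_0\|_{\mathcal X}\to0$;
- *UGAS on $\mathcal X$* if $\|x_t\|_{\mathcal X}\le\beta(\|x_0\|_{\mathcal X},t)$ for some $\beta\in\mathcal{KL}$, all $x_0\in\mathcal X$ and all $t\ge0$.

State spaces are invariant under every system, as the next lemma shows.

**Lemma II.3.** *Let $\mathcal X$ be a state space, and let $x$ be a solution on $[0,T)$ with $x_0\in\mathcal X$.*

*(a) We have $x_t\in\mathcal X$ for all $t<T$. For a constant $C$ independent of the solution,*
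$$\|x_t\|_{\mathcal X}\le C\big(\|x_0\|_{\mathcal X}+\|\dot x\|_{L^\infty(0,t)}\big)\ \text{ if } t\le h,\qquad \|x_t\|_{\mathcal X}\le C\|x_t\|_{\rm Lip}\ \text{ if } t\ge h.$$

*(b) The definition of GAS on $\mathcal X$ is unchanged if the states $x_t$ are measured by $\|\cdot\|_\infty$, the initial state being still measured in $\mathcal X$.*

*(c) Let $T<\infty$, let $\theta\in(0,h]$, and let $y$ be a component of $x$. There is $c\in(-\theta,0)$ such that, for every $b\in(-h,c]$, some $w\in\mathcal X$ satisfies $w(b-s)=y(T-\theta-s)$ for almost all small $s>0$.*

*Proof.* The difference $x_t-S_tx_0$ is the Lipschitz function $s\mapsto x(\max(t+s,0))-x(0)$. Thus (S1) and (S2) give (a). Item (b) follows from (a), since $f$ is locally Lipschitz and vanishes at the origin. For (c), take $t\in[0,T)$ with $T-t<\theta$, and set $c=T-t-\theta$ and $w=S_{c-b}y_t$. ∎

We now introduce the property on which the characterization rests. The *germ* of $w$ at $b\in(-h,0]$ is the function
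$$w^b(s)=w(b-s),\qquad s>0\text{ small}.$$
A *weight* is a smooth function $\Lambda:(0,\infty)\to(0,\infty)$. Weights may grow arbitrarily fast at $0$: every locally bounded function on $(0,\delta]$ is dominated by one. We write
$$\varphi\sim_\Lambda\psi\qquad\text{if}\qquad\int_0^\delta\Lambda(s)|\varphi(s)-\psi(s)|^2\,ds<\infty\ \text{ for some }\delta>0.$$
This is an equivalence relation.

**Definition II.4.** Let $\widehat{\mathcal X}$ be the set of all $L^1$-limits of bounded sequences of $\mathcal X$. We say that $\mathcal X$ has the *germ property* if, for all $v\in\widehat{\mathcal X}$, all $-h<b<a<0$ and all weights $\Lambda$, there is $w\in\mathcal X$ such that $w^b\sim_\Lambda v^a$.

**Remark II.5.** The set $\widehat{\mathcal X}$ is known in interpolation theory as the Gagliardo completion of $\mathcal X$ in $L^1$. If $\mathcal X$ is large, then $\widehat{\mathcal X}=L^\infty(-h,0)$ by mollification. The germ property then says that every bounded measurable germ can be approximated at every interior point and for every weight.

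Such approximations can be taken smooth away from the base point.

**Lemma II.6.** *Let $\varphi:(0,1)\to[-1,1]$ be measurable, let $\Lambda$ be a weight, and let $(e_i)_{i\ge1}$ be a sequence in $[-1,1]$. There is a smooth $\gamma:(0,\infty)\to[-1,1]$ with $\gamma\sim_\Lambda\varphi$ and $\gamma(1/i)=e_i$ for all $i$.*

*Proof.* On each interval $(\frac1{i+1},\frac1i)$, approximate $\varphi$ by a compactly supported smooth function with values in $[-1,1]$, with weighted squared error at most $2^{-i}$. The resulting function, extended by zero, vanishes near each $1/i$. Add there a smooth bump of height $e_i$, narrow enough to change the error by at most $2^{-i}$. ∎

As in [3] and [10], we regard the delayed states as an input $W$ of the equation
$$\dot\xi(t)=f(\xi(t),W(t),u(t)).\tag{ODE}$$
The next lemma is a form of the backward shadowing argument behind the relaxation theorem of [6].

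Let $T<\infty$ and let $x^*:[0,T)\to\mathbb R^n$ be locally Lipschitz. For $i\ge0$, put $t_i=(1-2^{-i})T$ and $I_i=[t_i,t_{i+1}]$. Let $L_i\ge1$ be a Lipschitz constant of $f$ in $(\xi,W)$ on the set where $|\xi|\le1+\max_{I_i}|x^*|$, $|W|\le i$ and $|u|\le i$. Define
$$\varepsilon_i=2^{-i-2}\exp\Big(-\sum_{l\le i}L_l|I_l|\Big),\qquad E_i(W,u)=\max_{t\in I_i}\Big|\int_t^{t_{i+1}}\big(f(x^*,W,u)-\dot x^*\big)\Big|.$$

**Lemma II.7.** *Let $W$ and $u$ be bounded and measurable near $T$, with $E_i(W,u)\le\varepsilon_i$ for all large $i$. Then (ODE) has a solution on some interval $[t_*,T)$ that satisfies $|\xi-x^*|\le1$.*

*Proof.* Take $i_0$ so large that $|W|,|u|\le i_0$ on $[t_{i_0},T)$ and $E_i(W,u)\le\varepsilon_i$ for $i\ge i_0$. For $N>i_0$, solve (ODE) backward from $\xi_N(t_N)=x^*(t_N)$. As long as $|\xi_N-x^*|\le1$, Grönwall's inequality gives
$$|\xi_N(t)-x^*(t)|\le\big(|\xi_N(t_{i+1})-x^*(t_{i+1})|+\varepsilon_i\big)e^{L_i|I_i|},\qquad t\in I_i.$$
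By iteration, the error stays below $\sum_i2^{-i-2}=1/2$. Hence $\xi_N$ exists on $[t_{i_0},t_N]$ and obeys this bound. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $[t_{i_0},T)$ to the required solution. ∎

## III. Main result

**Theorem III.1.** *Let $\mathcal X$ be a state space that is large, small, or contained in $\mathcal X^0$. The following statements are equivalent:*

- *(i) every system (TDS) that is FC on $\mathcal X$ is BRS on $\mathcal X$;*
- *(ii) every smooth system (TDS) with $n=2$, one delay and no input that is GAS on $\mathcal X$ is BRS on $\mathcal X$;*
- *(iii) $\mathcal X$ has the germ property, and it is large or small.*

*Moreover, (ii) implies the germ property for an arbitrary state space.*

Since GAS includes FC, (i) implies (ii). Three implications remain:

- (iii) $\Rightarrow$ (i);
- (ii) $\Rightarrow$ germ property;
- (ii) and $\mathcal X\subset\mathcal X^0$ $\Rightarrow$ $\mathcal X$ is small.

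The last one will be a special case of Proposition III.2.

***Proof that (iii) $\Rightarrow$ (i).*** Suppose that (TDS) is FC but not BRS on $\mathcal X$. We construct an initial state in $\mathcal X$ and an input whose solution escapes.

*Step 1: an unbounded limit curve.* Suppose that the reachable sets over $[0,\theta_1/2]$ were bounded for all bounded data. By Lemma II.3(a), the states $x_{\theta_1/2}$ would then be bounded in $\mathcal X$, and iteration would give BRS. Hence there are solutions $x^j$, with $x_0^j$ bounded in $\mathcal X$ and inputs $u_j$ bounded in $L^\infty$, such that $\max_{[0,\theta_1/2]}|x^j|\to\infty$. On this interval, $x^j$ solves (ODE) with the uniformly bounded inputs $V^j(t)=(x_0^j(t-\theta_k))_k$ and $u_j$.

For each integer $N>\sup_j|x^j(0)|$ and all large $j$, let $\tau_j(N)$ be the first time at which $|x^j|=N$. Along a diagonal subsequence, $\tau_j(N)\to\tau(N)$ for all $N$. Since $f$ is bounded on bounded sets, $0<\tau(N)<\tau(N+1)$. Let $T=\lim_N\tau(N)\le\theta_1/2$.

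On each compact subinterval of $[0,T)$, the $x^j$ are eventually uniformly bounded and uniformly Lipschitz. After another extraction, they converge locally uniformly to a locally Lipschitz curve $x^*$. This curve is unbounded, because $|x^*(\tau(N))|=N$. We use the notation of Lemma II.7 for $x^*$. The integral equation for $x^j$ shows that
$$\lim_{j\to\infty}E_i(V^j,u_j)=0\qquad\text{for each } i.$$

*Step 2: patching the inputs.* Set $a_k=T-\theta_k\in(-h,0)$. We claim that there are bounded functions $V=(V_k)_k$ and $u$ on $(0,T)$ such that
$$E_i(V,u)\le\varepsilon_i/2\qquad\text{for all } i,\tag{1}$$
and each component of $V_k(T-\cdot)$ is the germ at $a_k$ of an element of $\widehat{\mathcal X}$.

If $\mathcal X$ is large, take $(V,u)=(V^{j_i},u_{j_i})$ on $I_i$, with $j_i$ large enough, and use Remark II.5.

If $\mathcal X$ is small, we may assume that $x_0^j\to v$ in $L^1$. Then $V^j$ converges in $L^1(0,T)$ to $V=(v(\cdot-\theta_k))_k$, so that $E_i(V,u_j)\to0$ for each $i$. Take $u=u_{j_i}$ on $I_i$, with $j_i$ large enough.

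*Step 3: returning to $\mathcal X$.* Choose a weight with $\Lambda(T-t)\ge4L_i^2|I_i|/\varepsilon_i^2$ for $t\in I_i$. Put $b_k=T/2-\theta_k\in(-h,a_k)$. Apply the germ property to each component of each $V_k$. The points $b_k$ are distinct, so (S3) allows us to glue the results into one vector-valued $w\in\mathcal X$ with
$$w^{b_k}\sim_\Lambda V_k(T-\cdot)\qquad\text{for all } k.$$

Define $W(t)=(w(t-T/2-\theta_k))_k$ on $(T/2,T)$. For large $i$, we have $\int_{I_i}\Lambda(T-t)|W-V|^2dt\le1$. The Cauchy–Schwarz inequality then gives $L_i\int_{I_i}|W-V|\le\varepsilon_i/2$. Together with (1), this yields $E_i(W,u)\le\varepsilon_i$ for large $i$. Lemma II.7 provides an unbounded solution $\xi$ of (ODE) on some interval $[t_*,T)$ with $t_*\ge T/2$.

Let $x_0=S_{t_*-T/2}w+\ell$, where $\ell$ is Lipschitz, vanishes on $[-h,-\theta_1/2]$, and is chosen so that $x_0(0)=\xi(t_*)$. Then $x_0\in\mathcal X$, and $x_0(t-\theta_k)=W_k(t_*+t)$ for almost all $t\in(0,T-t_*)$. Thus $\xi(t_*+\cdot)$ solves (TDS) from $x_0$, with a bounded input, and escapes in finite time. This contradicts FC. ∎

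***Proof that (ii) $\Rightarrow$ germ property.*** Suppose that the germ property fails for some $v$, $b<a$ and $\Lambda$. By Lemma II.6 and scaling, there is a smooth $\gamma$ on $(0,\infty)$ with $\gamma\sim_\Lambda v^a$. Fix $T\in(0,1/3]$ with $T<a-b$, and set $\theta=T-a$. Then $b<-\theta<a$.

Let $\eta$ be a smooth nondecreasing function that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. With $G=\eta(z-2)(1-\eta(y))$, consider
$$\begin{aligned}\dot y&=-\eta(2-z)\,y+\eta(z-1)\Big[(1-G)z+\Lambda(1/z)\big(y(t-\theta)-\gamma(1/z)\big)^2\Big],\\ \dot z&=Gz^2-(1-G)z.\end{aligned}\tag{2}$$
The term with the bracket is understood to be zero for $z\le1$, so the system is smooth. The variable $y$ accumulates the weighted distance between the delayed signal and $\gamma$, and it stops the growth of $z$ if this distance is infinite.

We use three facts about (2).

- The region $z\le2$ is forward invariant, and $\dot z=-z$ there.
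- For $z\le1$, we also have $\dot y=-y$.
- For $z\ge2$, we have $\dot y\ge(1-G)z\ge\eta(y)z\ge0$.

*The system is FC on $\mathcal X$.* Suppose that a solution escapes at time $T_1$. The delayed term is bounded on $[0,T_1)$, so $y$ would be bounded if $z$ were. Hence $z$ is unbounded, and $z>2$ throughout. Since $\dot z\le z^2$, it follows that $z(t)\ge1/(T_1-t)$.

If $y(t')>0$ for some $t'$, then $\dot y\ge\eta(y(t'))/(T_1-t)$ afterwards. In that case $y\ge1$ near $T_1$, so $\dot z=-z$ there, which is impossible. Therefore $y\le0$ throughout.

Near $T_1$ we thus have $G=1$ and $z=1/(T_1-t)$. Integrating the first equation and using $y\le0$, we obtain $y(T_1-\theta-\cdot)\sim_\Lambda\gamma$. Since $b<-\theta$, Lemma II.3(c) gives $w\in\mathcal X$ with $w^b\sim_\Lambda v^a$. This was excluded.

*The system is GAS on $\mathcal X$.* By the first two facts and Lemma II.3(b), it suffices to show that every solution reaches the region $z\le2$. Suppose that $z>2$ for all times. If $y(t')>0$ for some $t'$, then $\dot y\ge2\eta(y(t'))$ afterwards. Eventually $\dot z=-z$, a contradiction. If instead $y\le0$ for all times, then
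$$\dot z+2\dot y\ge Gz^2+(1-G)z\ge2$$
shows that $z\to\infty$. Eventually $\dot z=z^2$, which contradicts FC.

*The system is not BRS on $\mathcal X$.* Let $(v_j)$ be bounded in $\mathcal X$ and converge to $v$ in $L^1$. It then converges in $L^2$ as well. Set
$$M=1+\int_0^T\Lambda\,|v^a-\gamma|^2<\infty.$$
Take $z_0\equiv1/T$ and $y_0^j=v_j-(M+v_j(0))\ell$, where $\ell$ is Lipschitz, vanishes on $[-h,a]$ and has $\ell(0)=1$. These initial states are bounded in $\mathcal X$. As long as $t<T$ and $y\le0$, the solution is
$$z(t)=\frac1{T-t},\qquad y(t)=-M+\int_{T-t}^T\Lambda\,|v_j^a-\gamma|^2.$$
For fixed $t<T$, the last expression is negative for large $j$. Thus $z$ takes arbitrarily large values before time $T$, and (ii) fails. ∎

The remaining implication comes from a second family of examples, which detects fast oscillations. For $b\in(-h,0)$ and a weight $\Lambda$, let
$$\operatorname{osc}_\Lambda(w,b)=\liminf_{s\to0^+}\ \inf_\phi\Big(\frac1s\int_{b-s}^b|w-\phi|^2\Big)^{1/2},$$
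where $\phi$ ranges over the $\Lambda(s)$-Lipschitz functions on $[b-s,b]$. This quantity is $1$-Lipschitz in $w$ for the norm $\|\cdot\|_\infty$.

**Proposition III.2.** *Let $\mathcal X$ be a state space that is not small. Assume that, for some weight $\Lambda$, we have $\operatorname{osc}_\Lambda(w,b)=0$ for all $w\in\mathcal X$ and $b\in(-h,0)$. Then there is a smooth function $\lambda\ge1$ such that*
$$\dot y=\lambda(z^2)\,d,\qquad\dot z=-z+z^3(d^2-1),\qquad\text{where } d(t)=\tfrac12y(t-h)-y(t),\tag{3}$$
*is GAS but not BRS on $\mathcal X$.*

*Proof.* Choose a smooth increasing function $\mu:(0,1)\to(0,1)$ such that
$$\mu(s)\to0,\qquad\mu'(s)\to0,\qquad\mu(\sqrt s)\,\Lambda(s)\to0\qquad\text{as } s\to0.\tag{4}$$
For instance, integrate from $0$ a smooth positive function lying below $s/(1+\max_{[s^2,1]}\Lambda)$. Let $\lambda\ge1$ be smooth, with $\lambda(1/s)=1/\mu(s)$ for small $s$.

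Put $v(t)=\frac12y(t-h)$ and $M=\|y_0\|_\infty$. Variation of constants and the method of steps give
$$|y(t)|\le\tfrac M2(1+e^{-t})\tag{5}$$
as long as the solution exists. If $z(0)=0$, then $z$ remains zero. Otherwise, $r=z^{-2}$ satisfies
$$\dot r=2r-2(d^2-1).\tag{6}$$

*FC.* Suppose that a solution escapes at time $T$. By (5) and (6), $|\dot r|\le K$ for some $K$, and $r(t)\to0$ as $t\to T$. Let $J=[T-s,T)$ with $s$ small. On $J$ we have $r\le Ks\le\sqrt s$ and $d=\mu(r)\dot y$. Integrating (6) gives $\int_Jd^2\ge s$.

Let $\phi$ be $\Lambda(s)$-Lipschitz. We want to bound $\int_J(v-\phi)^2$ from below, so we may truncate $\phi$ and assume $|\phi|\le M$. We have
$$\int_Jd\,(\phi-y)=-\int_J\mu(r)\,\frac{\mathrm d}{\mathrm dt}\frac{(y-\phi)^2}2-\int_J\mu(r)\,\dot\phi\,(y-\phi).$$
After an integration by parts, the right-hand side is at most
$$2M^2\mu(Ks)+2M^2Ks\sup_{(0,Ks]}\mu'+2Ms\,\mu(\sqrt s)\Lambda(s).$$
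By (4), this is $o(s)$, uniformly in $\phi$. Since $d^2=d(v-\phi)+d(\phi-y)$, we obtain
$$\int_Jd^2\le\frac12\int_Jd^2+\frac12\int_J(v-\phi)^2+o(s).$$
Hence $\int_J(v-\phi)^2\ge s-o(s)$. By Lemma II.3(c), some $w\in\mathcal X$ has $\operatorname{osc}_\Lambda(w,b)\ge1$ at some point $b$, contrary to the assumption.

*GAS.* Iterating (5) shows that $\|y_t\|_\infty$ is nonincreasing and tends to zero. Once $\|y_t\|_\infty\le2/3$, we have $d^2\le1$, and $|z|$ decreases exponentially. Lemma II.3(b) gives GAS.

*Failure of BRS.* Since $\mathcal X$ is not small, it contains a bounded sequence whose terms are uniformly separated in $L^1$. Extract a weak-$*$ convergent subsequence, take consecutive differences, and multiply them by a large constant. This gives a bounded sequence $(w_j)$ in $\mathcal X$ with
$$w_j\to0\ \text{ weak-$*$ in }L^\infty,\qquad w_j(0)\to0,\qquad\tfrac14e^{-2h}\|w_j\|_{L^2}^2\ge h+1.$$
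Let $(y^j,z^j)$ be the solution with initial state $(w_j,1)$, and suppose that the system is BRS. The functions $\lambda((z^j)^2)$ are then uniformly bounded and uniformly Lipschitz on $[0,h]$, so a subsequence converges uniformly. Along it, variation of constants shows that $y^j\to0$ pointwise and boundedly on $[0,h]$. Equation (6) now yields
$$0<e^{-2h}r^j(h)=1-2\int_0^he^{-2t}\big(d^j(t)^2-1\big)\,dt\le1+2h-2(h+1)+o(1),$$
which is false for large $j$. ∎

For a continuous $w$, constant functions $\phi$ show that $\operatorname{osc}_\Lambda(w,b)=0$. A state space contained in $\mathcal X^0$ that satisfies (ii) is therefore small. The proof of Theorem III.1 is complete.

We now apply the theorem to concrete spaces. Given $\chi\in\mathcal K$ with $\chi(\epsilon)\ge\epsilon$ near $0$, let $\mathcal M_\chi$ be the closure in $\mathcal X^\infty$ of the set of all $w$ such that
$$\int_{-h}^{-\epsilon}|w(s+\epsilon)-w(s)|\,ds=O(\chi(\epsilon))\qquad\text{as }\epsilon\to0.\tag{7}$$
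This is a large state space.

**Corollary III.3.** *Statement (i) of Theorem III.1 holds on:*

- *(a) the Hölder spaces $C^{0,\alpha}$ with $0<\alpha\le1$, the Sobolev spaces $W^{1,q}$ with $1\le q\le\infty$, and $BV\times\mathbb R$;*
- *(b) the closure in $\mathcal X^\infty$ of the bounded functions with finitely many discontinuities.*

*Statement (ii), and hence (i), fails on:*

- *(c) the little Hölder spaces, that is, the closures of $\mathrm{Lip}$ in $C^{0,\alpha}$ for $0<\alpha<1$;*
- *(d) every large state space contained in some $\mathcal M_\chi$.*

*Proof.* Conditions (S1)–(S3) are readily checked for the spaces in (a)–(c).

(a) These spaces are small, by the theorems of Arzelà–Ascoli and Helly. Except for $W^{1,1}$, each $v\in\widehat{\mathcal X}$ has a representative in $\mathcal X$, and $w=S_{a-b}v$ satisfies $w^b=v^a$.

For $W^{1,1}$, the function $v$ has bounded variation. Interpolate it linearly on a partition of $[-h,a)$ that accumulates only at $a$, and extend the result by the constant $v(a^-)$. The interpolant is continuous, is locally Lipschitz away from $a$, and has finite variation. It therefore belongs to $W^{1,1}$. On an interval where the mesh is at most $\delta$, the squared $L^2$ error is at most $\delta(\operatorname{Var}v)^2$. A sufficiently fine partition thus makes the weighted error finite. It remains to apply $S_{a-b}$.

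(b) The space is large. Take $\gamma\sim_\Lambda v^a$ from Lemma II.6, and set $w(s)=\gamma(b-s)$ for $s<b$ and $w(s)=0$ otherwise.

(c) The function $v(s)=|s-a|^\alpha$ is the limit of the Lipschitz functions $\max(|s-a|,1/j)^\alpha$, which are bounded in $C^{0,\alpha}$. So $v\in\widehat{\mathcal X}$. Every $w\in\mathcal X$ satisfies $w^b(s)=w(b)+o(s^\alpha)$. Hence $w^b\sim_\Lambda v^a$ is impossible for $\Lambda(s)=s^{-1-2\alpha}$.

(d) Choose a weight with $\chi(\Lambda(s)^{-1/2})=o(s)$; in particular, $\Lambda(s)\to\infty$. Let $w$ satisfy (7), and let $\phi$ be its moving average over intervals of length $\Lambda(s)^{-1/2}$. For small $s$, the function $\phi$ is $\Lambda(s)$-Lipschitz and $\int_{b-s}^b|w-\phi|^2=o(s)$. Thus $\operatorname{osc}_\Lambda$ vanishes on these functions, and therefore on $\mathcal M_\chi$. A large space is not small, so Proposition III.2 applies. ∎

**Remark III.4.** Condition (4) holds for $\mu(s)=e^{-1/s}$ and $\Lambda(s)=\exp(s^{-1/3})$. The single system (3) with $\lambda=\exp$ is therefore GAS but not BRS on $\mathcal M_\chi$ for every $\chi(\epsilon)=\epsilon^\sigma$, $0<\sigma\le1$.

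## IV. A lower bound on the size of the state space

For $b\in(-h,0)$, set
$$|w|_b=\operatorname*{ess\,lim\,sup}_{s\to0^+}|w^b(s)|.$$
The *germ space* of $\mathcal X$ at $b$ is the quotient of $\mathcal X$ by the null space of this seminorm, normed by $|\cdot|_b$. It is one-dimensional if all elements of $\mathcal X$ have left limits.

System (2) uses arbitrary smooth functions. For the lower bound, polynomial systems are enough. Given $\omega\in\mathbb R$ and $\theta\in(0,h)$, consider on $\mathbb R\times\mathbb C\simeq\mathbb R^3$ the system
$$\begin{aligned}\dot y&=-y,\qquad\dot\zeta=\frac{1+\mathrm i\omega}2\big(-1+|\zeta|^2-|\zeta|^4P\big)\zeta,\\ P&=\big(|\zeta|^2y(t-\theta)-\operatorname{Re}(\zeta^2)\big)^2+\big(y-(y-1)|\zeta|^2\big)^2.\end{aligned}\tag{8}$$
As in [10], the history of a stable component plays the role of an input.

**Theorem IV.1.** *Let $\mathcal X$ be a large state space. Assume that each system (8) that is GAS on $\mathcal X$ is BRS on $\mathcal X$. Then:*

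- *(a) the germ space of $\mathcal X$ at every $b\in(-h,0)$ contains an isomorphic copy of $\ell^1(\mathfrak c)$;*
- *(b) there is a bounded linear map from $\mathcal X$ onto $\mathcal X^\infty$.*

*Proof.* Fix $b$ and take $\theta=-b$. If $\zeta(0)=0$, then $\zeta$ remains zero. Otherwise, $R=|\zeta|^2$ satisfies, for some constant $\psi$,
$$\dot R=R(-1+R-R^2P),\qquad\operatorname{Re}(\zeta^2)=R\cos(\omega\log R+\psi).\tag{9}$$
Put $R^*(s)=1/(1-e^{-s})$.

*Step 1: system (8) is not BRS on $\mathcal X$.* Let $0<T'<T=\theta/2$. On $[0,T']$, define
$$y(t)=e^{T-t},\qquad\zeta(t)=R^*(T-t)^{(1+\mathrm i\omega)/2},\qquad y_0(t-\theta)=\cos\big(\omega\log R^*(T-t)\big).$$
Extend $y_0$ to a continuous function bounded by $e^T$ with $y_0(0)=e^T$, and take $\zeta_0\equiv\zeta(0)$. Then $P=0$ on $[0,T']$, and these functions solve (8). The initial states are bounded in $\mathcal X^0$, hence in $\mathcal X$. Yet $|\zeta(T')|\to\infty$ as $T'\to T$.

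*Step 2: if (8) is FC on $\mathcal X$, it is GAS on $\mathcal X$.* By Lemma II.3(b), it suffices to check that $\dot R\le-R/4$ whenever $|y|\le1/4$. This is clear for $R\le3/4$. For $R\ge3/4$, we have $y-(y-1)R=R+y(1-R)\ge\frac34R$. Therefore
$$-1+R-R^2P\le-1+R-\tfrac9{16}R^4\le-\tfrac14.$$

By the assumption and Steps 1 and 2, for every $\omega$ some solution issued from $\mathcal X$ escapes in finite time.

*Step 3: the germ that causes the escape.* Let $T$ now denote the escape time. By (9), the derivative of $e^{-t}/R$ is $e^{-t}(RP-1)$. Integrate from $T-s$ up to times, tending to $T$, at which $R\to\infty$. This gives
$$\frac{e^s}{R(T-s)}+\int_{T-s}^Te^{T-t}RP\,dt=e^s-1.$$
Consequently,
$$R(T-s)\ge R^*(s)\ge\max(1,1/s),\qquad\int_{T-s}^TP\,dt=O(s^2).\tag{10}$$

If $y(T)\ne1$, then $P\to\infty$, which contradicts (10). Hence $y(T-s)=e^s$. At time $T-s$, the two squares in $P$ then give
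$$\big|y(T-s-\theta)-\cos(\omega\log R+\psi)\big|\le\sqrt P,\qquad0\le\log\frac R{R^*(s)}\le\frac R{R^*(s)}-1\le\sqrt P.$$
Moreover, $\log R^*(s)=-\log s+O(s)$. By (10) and Lemma II.3(c), there are $w_\omega\in\mathcal X$ and $\psi_\omega\in\mathbb R$ such that
$$\int_0^s\big|w_\omega^b(\sigma)-\cos(\omega\log\sigma-\psi_\omega)\big|^2d\sigma=O(s^2).\tag{11}$$

*Step 4: independence of these germs.* Let $\omega_1,\dots,\omega_N$ be linearly independent over $\mathbb Q$, and let $c_1,\dots,c_N\in\mathbb R$. Set
$$w=\sum_lc_lw_{\omega_l},\qquad g(s)=\sum_lc_l\cos(\omega_l\log s-\psi_{\omega_l}).$$
By Kronecker's theorem, $g(s_i)\to\sum_l|c_l|$ along some sequence $s_i\to0$. The function $g$ is Lipschitz in $\log s$. Given $\epsilon>0$, there is thus $\delta\in(0,1)$ such that $g\ge\sum_l|c_l|-\epsilon$ on $[(1-\delta)s_i,s_i]$ for large $i$. By (11), the mean of $|w^b-g|$ over these intervals tends to zero. We conclude that
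$$\Big|\sum_lc_lw_{\omega_l}\Big|_b\ge\sum_l|c_l|.\tag{12}$$

Take a set of $\mathfrak c$ real numbers that are linearly independent over $\mathbb Q$. By König's theorem, a set of cardinality $\mathfrak c$ is not a countable union of sets of smaller cardinality [7, Chapter 5]. Hence $\|w_\omega\|_{\mathcal X}$ is bounded on a subset $\Omega$ of cardinality $\mathfrak c$. By (12), the map $(c_\omega)\mapsto\sum_\omega c_\omega w_\omega$ embeds $\ell^1(\Omega)$ isomorphically both in $\mathcal X$ and in its germ space at $b$. This proves (a).

The unit ball of $\mathcal X^\infty$ has cardinality $\mathfrak c$. Mapping the $w_\omega$, $\omega\in\Omega$, onto this ball defines a bounded linear surjection from their closed span to $\mathcal X^\infty$. By the Goodner–Nachbin theorem, a bounded operator with values in a real $L^\infty$ space over a finite measure extends from any subspace to the whole space [1, Section 4.3]. This proves (b). ∎

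Bound (a) cannot be improved, even if the implication is required for all systems (TDS).

**Theorem IV.2.** *There are two large state spaces $\mathcal Y_1$ and $\mathcal Y_2$, closed in $\mathcal X^\infty$, such that:*

- *(a) on each of them, FC implies BRS for every system (TDS);*
- *(b) all their germ spaces are isometric to $\ell^1(\mathfrak c)$;*
- *(c) on each large state space contained in $\mathcal Y_1\cap\mathcal Y_2$, some system (8) is GAS but not BRS.*

*In particular, there is no smallest large state space on which FC implies BRS for all systems (TDS).*

*Proof.* Let $\Pi$ be the set of pairs $(\varphi,\Lambda)$, where $\varphi$ is in the unit ball of $L^\infty(0,1)$ and $\Lambda$ is a weight. It has cardinality $\mathfrak c$. By the Fichtenholz–Kantorovich–Hausdorff theorem [7, Chapter 7], there is an independent family of sequences $e^\iota\in\{-1,1\}^{\mathbb N}$, indexed by $\iota\in\Pi\times\{1,2\}$. This means that any finitely many of them take any prescribed signs at infinitely many common indices.

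For $\iota=(\varphi,\Lambda,l)$, Lemma II.6 gives a smooth function $\gamma_\iota$ with $|\gamma_\iota|\le1$, $\gamma_\iota\sim_\Lambda\varphi$ and $\gamma_\iota(1/i)=e^\iota_i$. By independence, for every $c\in\mathbb R$ and every summable family $(c_\iota)$,
$$\limsup_{s\to0^+}\Big|c+\sum_\iota c_\iota\gamma_\iota(s)\Big|=|c|+\sum_\iota|c_\iota|.\tag{13}$$
These sums are continuous on $(0,\infty)$, so the upper limit is also an essential one.

Let $\mathcal G_l$ be the space of such sums that use only indices in $\Pi\times\{l\}$. Let $\mathcal Y_l$ consist of all $w\in\mathcal X^\infty$ with the following property: for each $b\in(-h,0]$, there is $g\in\mathcal G_l$ such that $w^b-g$ has essential limit zero at $0$.

By (13), $\mathcal G_l$ is complete for the upper limit norm, so $\mathcal Y_l$ is closed. It contains $\mathcal X^0$ and is invariant under shifts and smooth multipliers. Thus it is a large state space.

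For $g\in\mathcal G_l$ and $b\in(-h,0)$, the function equal to $g(b-s)$ for $s<b$ and to zero otherwise belongs to $\mathcal Y_l$. Hence $\mathcal Y_l$ has the germ property, and Theorem III.1 gives (a). The same functions, together with (13), give (b).

Finally, (13) shows that every element of $\mathcal Y_1\cap\mathcal Y_2$ has essential left limits everywhere. A large state space inside this intersection therefore has one-dimensional germ spaces, and Theorem IV.1 gives (c). ∎

## V. Relations between GAS and UGAS

On $\mathcal X^\infty$, GAS and UGAS are equivalent [3, Theorem IV.2]. This equivalence extends to the same spaces as the one between FC and BRS.

**Theorem V.1.** *Let $\mathcal X$ be a state space that is large, small, or contained in $\mathcal X^0$. Statements (i)–(iii) of Theorem III.1 are equivalent to:*

- *(iv) every system (TDS) without input that is GAS on $\mathcal X$ is UGAS on $\mathcal X$.*

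*Proof.* UGAS implies BRS, so (iv) implies (ii). It remains to prove that (i) implies (iv).

Let (TDS) be GAS on $\mathcal X$. By (S1) and Lemma II.3(b), applied to the state space $\mathrm{Lip}$, it is GAS on $\mathrm{Lip}$. We use the case $W^{1,\infty}$ of [8, Theorem 3]: if $F$ is Lipschitz on bounded sets of continuous functions and $F(0)=0$, then GAS of $\dot x=F(x_t)$ on $\mathrm{Lip}$ implies UGAS on $\mathrm{Lip}$. Let $\beta\in\mathcal{KL}$ be the resulting bound.

By (i), the system is BRS on $\mathcal X$. For initial states in a given ball of $\mathcal X$, one Lipschitz constant of $f$ is therefore valid along all solutions on $[0,h]$. Grönwall's inequality bounds $|x|$ and $|\dot x|$ on $[0,h]$ by a multiple of $\|x_0\|_{\mathcal X}$, with a factor that depends only on the ball. By Lemma II.3(a), there is $\alpha\in\mathcal K$ with
$$\sup_{t\in[0,h]}\|x_t\|_{\mathcal X}\le\alpha(\|x_0\|_{\mathcal X}),\qquad\|x_h\|_{\rm Lip}\le\alpha(\|x_0\|_{\mathcal X}).$$
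Restarting the solution at time $h$, we obtain for all $t\ge0$
$$\|x_t\|_{\mathcal X}\le e^{h-t}\alpha(\|x_0\|_{\mathcal X})+C\beta\big(\alpha(\|x_0\|_{\mathcal X}),\max(t-h,0)\big).$$
The right-hand side is of class $\mathcal{KL}$. ∎

## VI. Conclusion

Among state spaces containing the continuous functions, the implications FC $\Rightarrow$ BRS and GAS $\Rightarrow$ UGAS of [3] hold for all discrete-delay systems exactly when every bounded germ can be approximated at every rate. The space $L^\infty\times\mathbb R^n$ can be reduced in the number of discontinuities it allows, but it remains a quotient of any such replacement. Below the continuous functions, the criterion is compactness in $L^1$ together with the germ property. Since Hölder and little Hölder spaces are interlaced, the answer changes infinitely often along a single chain of state spaces.

Two cases are not settled here. For state spaces that are neither small nor comparable with $\mathcal X^0$, we have proved only necessary conditions. The positive results are also restricted to finitely many constant delays, because their proof modifies the initial state independently near finitely many points.
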